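# The Price of Limiting Split Deliveries per Route in the Vehicle Routing Problem with Disruption

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multi-period vehicle routing problem with disruption (VRPMD), cargo can be lost on any arc and demands are met in expectation. It has been conjectured that optimal routes make at most two split deliveries. We disprove this conjecture and ask what is lost when every vehicle is limited to $s$ split deliveries. For cost minimization, we assume symmetric metric costs, an unlimited fleet, and routes that may revisit nodes. Without disruption, the limit raises the cost by a factor of at most $1+1/s$. If all disruption probabilities are at most $q$, where $0<q\le 1/4$, the worst-case factor is at least $4/3$ and tends to $4/3$ as $s$ grows. With unrestricted probabilities, it is exactly 2 for every $s\ge1$, even for customers on a line. We also show that a fleet of $K$ vehicles needs exactly $\lfloor (K-1)/(s+1)\rfloor$ additional vehicles in the worst case, provided that no demand exceeds half of what one vehicle can deliver to that node. Finally, the worst-case fraction of fulfillment lost with a fixed fleet is $\Theta(1/s)$. The last two lower bounds use asymmetric probabilities.

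## 1. Introduction

When relief supplies travel over damaged or contested roads, some of them never arrive. Huang and Xu [1] modeled this situation as the multi-period vehicle routing problem with disruption (VRPMD). One routing plan is repeated over many periods, and each demand is compared with the expected quantity delivered. Their first model minimizes cost, and their second maximizes fulfillment. Both allow several vehicles to supply the same node.

In their experiments, the number of split deliveries never exceeded two. They conjectured that this holds for all instances, on the grounds that losses discourage routes with split deliveries ([1], Observation 3). Such a bound would be useful, since each driver would have to be coordinated with others at no more than two nodes.

The conjecture is false for both models, and so is its analogue for any other constant. This leads to the question that we study: *how much is lost by allowing each vehicle only $s$ split deliveries?*

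One might expect the loss to vanish as $s$ grows. This is true for fleet size and fulfillment, and it is true for cost when there is no disruption. Under disruption, however, a vehicle may have to follow a long, safe route and pass many customers on the way. It can top up all of them at no extra cost, and a limit on split deliveries removes this saving. Arbitrarily small disruption probabilities already make the worst-case cost factor at least $4/3$. With unrestricted probabilities, no constant limit gives a better guarantee than a limit of one. Table 1 lists the results.

**Table 1.** Worst-case effect of a limit of $s\ge1$ split deliveries per vehicle. Routes may revisit nodes. The cost results assume symmetric metric costs and an unlimited fleet. The last three lower bounds use asymmetric probabilities.

| Quantity | Setting | Lower bound | Upper bound |
|---|---|---|---|
| Cost factor | No disruption | $1$ | $1+1/s$ |
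| Cost factor | All $q_{ij}\le q$, $0<q\le\frac14$, $s\ge2$ | $\frac43$ | $\frac43+\frac{2}{3\lfloor s/2\rfloor}$ |
| Cost factor | Any disruption | $2$ | $2$ |
| Vehicles beyond $K$ | Light demands (Definition 2) | $\lfloor\frac{K-1}{s+1}\rfloor$ | $\lfloor\frac{K-1}{s+1}\rfloor$ |
| Vehicles beyond $K$ | Any demands | $\lfloor\frac{K-1}{s+1}\rfloor$ | $\lfloor\frac{K-1}{s}\rfloor$ |
| Fraction of fulfillment lost | Fixed fleet | $\frac{1-o(1)}{2s}$ | $\frac1{s+1}$ |

Section 2 discusses earlier work, and Section 3 states the models. Section 4 establishes two structural properties. Section 5 uses them to convert arbitrary plans into plans that respect the limit. Section 6 presents the worst-case instances, and Section 7 concludes.

## 2. Literature Review

The VRPMD was developed in [1,2] as an extension of the split delivery vehicle routing problem (SDVRP) of Dror and Trudeau [3]. Ref. [4] showed that the SDVRP has an optimal solution without cycles of split deliveries. Ref. [1] proved the corresponding statement under disruption for cycles with two routes. Our Property 1 is the routine extension to longer cycles.

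The closest worst-case result is due to Archetti, Savelsbergh, and Speranza [5]. They proved that forbidding split deliveries in the SDVRP at most doubles the cost when each demand fits in one vehicle, and that this factor is tight. Ref. [6] gave a worst-case analysis for minimum delivery amounts, and Ref. [7] studied limits on the number of visits to a customer. These restrictions are placed on customers, and no cargo is lost. We are not aware of an earlier worst-case analysis of a positive limit on the split deliveries of each vehicle. Our Corollary 1 shows that instances without disruption cannot give the lower bounds $4/3$ and 2 for large $s$.

We borrow two ideas. Cutting a tour at the best of several offsets comes from [8]. Rounding a fractional assignment on its sparse support graph comes from [9], and threshold rounding of this kind was applied to splittable jobs in [10].

## 3. Models

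The network is complete and has depot 0. Node $i$ has demand $d_i\ge0$. The costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Arc $(i,j)$ has disruption probability $q_{ij}\in[0,1)$ and success probability $p_{ij}=1-q_{ij}$. Unless stated otherwise, we scale the vehicle capacity to $Q=1$.

A route is a closed walk from the depot. As in [1], it may use any node as a detour point, including the depot, where it does not reload. We write $r$ for both a vehicle and its route, and $c_r$ for its cost. The product of the success probabilities up to the first visit to $i$ is $\phi_{ir}$.

A *plan* is a finite list of vehicles with *loads* $y_{ir}\ge0$ for the nodes they visit, subject to

$$\sum_i y_{ir}\le 1\qquad\text{for every } r. \tag{1}$$

The *delivery* of $r$ to $i$ is the expected amount $z_{ir}=\phi_{ir}y_{ir}$. If it is positive, then $r$ *serves* $i$, and $i$ is a *stop* of $r$. Stops are ordered by their first visits. The two models optimize over plans with at most $K$ vehicles:

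$$\text{(VRPMD–1)}\qquad \min \sum_r c_r\quad\text{s.t.}\quad \sum_r z_{ir}\ge d_i\ \text{ for all } i, \tag{2}$$

$$\text{(VRPMD–2)}\qquad \max \sum_{i,r} z_{ir}\quad\text{s.t.}\quad \sum_r z_{ir}\le d_i\ \text{ for all } i. \tag{3}$$

**Definition 1.** *A node is shared if at least two vehicles serve it. A delivery to a shared node is a split delivery. An $s$-plan is a plan in which each vehicle makes at most $s$ split deliveries.*

Ref. [1] calls a delivery split when it does not cover the demand by itself. The two notions agree when demands are met exactly, which can always be arranged in (VRPMD–1). In (VRPMD–2), every split delivery in our sense is also one in theirs. Our counterexamples therefore apply under either definition.

For (VRPMD–1) with an unlimited fleet, let $Z$ be the optimal cost and $Z_s$ the optimal cost among $s$-plans. Throughout, $s\ge1$.

**Definition 2.** *Let $\pi_i$ be the largest success probability of a path from the depot to $i$. The demands are light if $d_i\le\pi_i/2$ for all $i$.*

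## 4. Analytical Properties

The *support graph* of a plan is the bipartite graph that joins each vehicle to its stops.

**Property 1.** *The loads of any plan can be changed so that its support graph is a forest, while the routes and the total delivery to each node stay the same.*

**Proof.** Suppose that a cycle contains $k$ vehicles and $k$ nodes. Consider changes to its $2k$ loads that preserve the total delivery to each node and the total load of all vehicles but one. These are $2k-1$ homogeneous linear conditions, so a nonzero change exists. Choose its sign so that the load of the remaining vehicle does not increase. Some entry is negative, because the deliveries are preserved. Scale the change until a load first reaches zero. This removes an edge, and we repeat. □

A *forest plan* meets the demands exactly, has no idle vehicles, and has a forest as its support graph. We root each tree at a vehicle. Every other vehicle then has one *parent node*, and the remaining stops of a vehicle are its *children*. Let $D(r)$ be the set of shared children of $r$.

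A node is shared exactly when it has a child vehicle, and different nodes have different child vehicles. Hence a forest plan with $K$ vehicles satisfies

$$\sum_r|D(r)|\le K-1,\qquad \sum_r\sum_{i\in D(r)}2c_{0i}\le\sum_r c_r. \tag{4}$$

A block of consecutive stops of $r$ defines a *piece*. This is the route that goes directly to the first stop $a$ of the block, follows $r$ to the last stop, and returns directly. To repeat the deliveries of $r$ on the piece, it suffices to multiply their loads by at most

$$\phi_{ar}/p_{0a}. \tag{5}$$

**Property 2.** *Let $\ell\ge1$ be an integer. The routes of a forest plan can be cut into pieces with at most $\ell$ shared stops each, whose total cost is at most $(1+1/\ell)\sum_r c_r$.*

**Proof.** The piece containing all stops of $r$ costs at most $c_r$. A cut between consecutive stops $a$ and $b$ adds at most

$$c_{a0}+c_{0b}-c_{ab}\le2\min\{c_{0a},c_{0b}\}.$$

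Number the gaps between consecutive shared stops of $r$. Assign each gap to the endpoint that is farther from the parent node in the order of stops. For a root vehicle, use the later endpoint. Different gaps receive different nodes of $D(r)$. We can cut a gap next to its assigned node $i$ at an extra cost of at most $2c_{0i}$.

Cut all gaps in the cheapest residue class modulo $\ell$. Each piece then has at most $\ell$ shared stops, and the extra cost is at most $\frac1\ell\sum_{i\in D(r)}2c_{0i}$. Summing over $r$ and using (4) completes the proof. □

**Corollary 1.** *If $p_{0i}=\pi_i$ for all $i$, then $Z_s\le(1+1/s)Z$.*

**Proof.** The factor (5) is at most 1, so one vehicle can serve each piece. Apply Property 2 with $\ell=s$. □

This covers networks without disruption, networks with a constant disruption probability, and networks with $p_{ij}=e^{-\lambda c_{ij}}$.

## 5. Algorithm Design

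When a detour is safer than the direct arc, a piece may no longer fit in one vehicle. The following constructions deal with this difficulty.

**Cost minimization**

The first construction uses no new routes.

**Theorem 1.** *Any plan that meets the demands can be converted into a 1-plan that meets them, by sending at most two vehicles along each of its routes. In particular, $Z_s\le2Z$.*

**Proof.** Start from a forest plan, and fix a vehicle $r$. Call a child $i$ of $r$ *major* if $z_{ir}\ge d_i/2$. Serving such a child completely takes the load $Y_i=d_i/\phi_{ir}\le2y_{ir}$. Let $X$ be twice the load of $r$ for its parent node, with $X=0$ at a root. By (1),

$$X+\sum_{i\text{ major}}2y_{ir}\le2.$$

We load two copies of $r$ as follows.

*Case 1: $X\ge1$.* The first copy carries 1 for the parent. The second carries $X-1$ for the parent and $Y_i$ for every major child.

*Case 2: $X<1$.* The first copy carries $X$ for the parent. It then takes the loads $Y_i$ one at a time, until none remain or some $Y_j$ does not fit. In the latter event, let $E$ be the set of children already taken. The second copy carries $2y_{jr}-Y_j$ for $j$, and $Y_i$ for each remaining major child. Its load is at most

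$$2-X-\sum_{i\in E}Y_i-Y_j<1.$$

Do this for every vehicle, and consider a child $i$ of $r$. The copies of the child vehicles of $i$ deliver $2(d_i-z_{ir})$ in total. If $i$ is not major, this exceeds $d_i$. If $i$ is the exceptional child $j$, it receives a further $2z_{ir}-d_i$, for a total of $d_i$. Otherwise, one copy of $r$ serves $i$ completely, and we cancel all other deliveries to $i$.

A copy of $r$ can now make split deliveries only at its parent node or at its exceptional child. No copy serves both. □

For small disruption probabilities, we take the best of three plans. The range below includes all the probabilities used in the experiments of [1].

**Theorem 2.** *If all $q_{ij}\le1/4$ and $s\ge2$, then*

$$Z_s\le\Big(\frac43+\frac{2}{3\lfloor s/2\rfloor}\Big)Z.$$

**Proof.** For $s\le3$, this follows from Theorem 1. Otherwise, let $\ell=\lfloor s/2\rfloor\ge2$. Cut an optimal forest plan as in Property 2, obtaining pieces of total cost $P\le(1+1/\ell)Z$. The factor (5) is always at most $4/3$.

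For each $r$, choose a piece $H_r$ with the largest original load. Every other piece has load at most $1/2$, so one vehicle can serve it. Call $H_r$ and the piece containing the parent node, if there is one, the *special* pieces of $r$. They may coincide. Let $F_r$ be the total cost of the special pieces, and let $F=\sum_rF_r$.

*Plan A.* Each vehicle keeps its entire route but serves only the stops in its special pieces. Every other piece gets its own vehicle. No new node becomes shared, so each vehicle makes at most $2\ell\le s$ split deliveries. The cost is $Z+P-F$.

*Plan B.* Color the vehicles red and blue so that the parent vehicle of each shared node differs in color from its child vehicles. Replace each red vehicle $r$ as follows. Every piece other than $H_r$ gets its own vehicle, and $H_r$ is divided between a *helper* and a *main vehicle*.

The helper takes the original loads of $H_r$ in order, dividing at most one of them. It stops when it has taken $1/4$, when the next stop has $\phi_{ir}<3/4$, or when nothing remains.

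The main vehicle serves the remainder on the piece defined by the remaining stops. Either this remainder has original load at most $3/4$, or its first stop has $\phi_{ar}<3/4\le p_{0a}$. In both cases it fits, by (5). Its cost is at most that of $H_r$.

The helper goes directly to the first stop of $H_r$ and follows $r$ through its own stops. If it has not yet visited the parent node $v$ of $r$, it then goes directly to $v$. It finally returns to the depot. A helper that took no load goes only to $v$, and at a root the visit to $v$ is omitted.

This route costs at most $F_r$. Indeed, if $v$ is a stop of $H_r$, the route is a shortcut of $H_r$. Otherwise, the visit to $v$ adds at most $2c_{0v}$, which is at most the cost of the piece containing $v$.

The deliveries that the helper took from $H_r$ use at most $1/3$ of its capacity. The part of $r$ that it follows has success probability at least $3/4$, so it reaches $v$ with probability at least $(3/4)^3$. Since

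$$\frac23\Big(\frac34\Big)^3=\frac9{32}>\frac14,$$

it can deliver an additional $1/4$ to $v$, and we let it do so.

Each blue vehicle $r$ keeps its route but cancels its delivery to every $i\in D(r)$ with $y_{ir}\le1/4$. The helper of a red child vehicle of $i$ makes up for this. At most three nodes of $D(r)$ remain, so $r$ makes at most $4\le s$ split deliveries.

A node can become newly shared only where a helper divided a load. Thus each replacement vehicle makes at most $\ell+2\le s$ split deliveries. With subscripts denoting sums over one color, Plan B costs at most $Z_{\rm blue}+P_{\rm red}+F_{\rm red}$.

*Plan C.* Exchange the colors in Plan B.

The three costs add up to at most

$$(Z+P-F)+(Z+P+F)\le(4+2/\ell)Z.$$

The cheapest of the three plans satisfies the claim. □

**Fleet size**

We next disregard cost and count vehicles.

**Theorem 3.** *If $K$ vehicles can meet the demands, then an $s$-plan meets them with at most $K+\lfloor(K-1)/s\rfloor$ vehicles. For light demands, $K+\lfloor(K-1)/(s+1)\rfloor$ vehicles suffice.*

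**Proof.** Take a forest plan. Vehicle $r$ makes at most $|D(r)|+1$ split deliveries, which can be distributed among $1+\lfloor|D(r)|/s\rfloor$ copies of $r$. The first claim follows from (4).

For light demands, process the original vehicles from the leaves toward the roots. We charge each new vehicle to $s+1$ shared nodes that have not been charged before.

While $D(r)$ contains $s+1$ uncharged nodes, choose that many. Let $v$ be the first of them on $r$, and let $S$ contain the other $s$. Put $\beta=\sum_{i\in S}y_{ir}$.

*Case 1: $d_v\le\beta\phi_{vr}$.* A new copy of $r$ takes over the deliveries of $r$ to $S$. With the freed capacity, $r$ serves $v$ completely.

*Case 2: $d_v>\beta\phi_{vr}$.* A new vehicle takes a most reliable path to $v$ and serves it completely. It then follows $r$ and takes over the deliveries of $r$ to $S$. Its load is at most

$$(d_v+\beta\phi_{vr})/\pi_v\le2d_v/\pi_v\le1.$$

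In both cases, cancel all other deliveries to $v$ and charge $S\cup\{v\}$. The new vehicle makes at most $s$ split deliveries, and $r$ makes none at the nodes just charged.

When the loop ends, $r$ may still make split deliveries at $s$ uncharged children and at an uncharged parent node. If so, add a vehicle that serves only the parent node, completely. Cancel the other deliveries to that node, and charge these $s+1$ nodes.

A stop of $r$ that was charged before $r$ was processed must have been charged as a parent node, so it is no longer shared. Hence $r$ now makes at most $s$ split deliveries, and later steps do not increase this number. By (4), at most $K-1$ nodes are charged. □

**Fulfillment maximization**

**Corollary 2.** *In (VRPMD–2), some $s$-plan with at most $K$ vehicles achieves at least $s/(s+1)$ of the optimal fulfillment.*

**Proof.** Treat the amounts delivered by an optimal plan as demands. Theorem 3 gives an $s$-plan that delivers them with at most $K(s+1)/s$ vehicles. Keep the $K$ vehicles that deliver the most. □

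## 6. Worst-Case Results

In each instance below, the unrestricted plan that we exhibit visits no customer twice on one route. The bounds on $s$-plans allow arbitrary walks.

### 6.1. (VRPMD–1) with Small Disruption Probabilities

**Theorem 4.** *Let $0<q\le1/4$ and $m>s$. There is an instance with $m+2$ customers and symmetric disruption probabilities in $\{0,q\}$ for which $Z\le3m+1$ and $Z_s\ge4m-s$.*

**Proof.** The customers are $v_0,\dots,v_m$ and $u$. Give each $v_j$ a toll of 1, give $u$ a toll of $m$, and give the depot no toll. The cost of an arc is the average of the tolls at its ends. These costs are metric, and a route costs the sum of the tolls of its visits.

The edges of the path $(0,v_0,\dots,v_m,u)$ have no disruption. All other edges have disruption probability $q$. With $\tau=q/(2m+2)$, set

$$d_{v_0}=\tau,\qquad d_{v_j}=1-q+\tau\quad(j\ge1),\qquad d_u=1-q/2.$$

One vehicle can follow the path, deliver $\tau$ to every $v_j$, and satisfy $u$. One direct trip to each of $v_1,\dots,v_m$ completes the plan. The total cost is $3m+1$.

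Now take a feasible $s$-plan. Suppose that one of $v_1,\dots,v_m,u$ has a single supplier. Its demand exceeds $1-q$, so the supplier reaches it along the safe path and visits all earlier nodes. No vehicle is the single supplier of two such nodes, since their demands add up to more than 1.

For each $j\ge1$, we can therefore count two unit tolls. If $v_j$ is shared, count the visits of two suppliers. Otherwise, count the visits of its supplier to $v_j$ and to $v_0$. No visit is counted twice, and the total is $2m$.

If $u$ is shared, it contributes another $2m$. Otherwise, its supplier pays $m$ at $u$ and visits all of $v_1,\dots,v_m$. Its deliveries to these nodes are split, so it serves at most $s$ of them. At least $m-s$ of its visits to them have not been counted. In both cases, the cost is at least $4m-s$. □

For $s=2$ and $m=4$, we have $Z\le13<14\le Z_2$. Thus six customers suffice to refute the conjecture, for any fleet limit $K\ge5$. Letting $m$ grow gives the lower bound $4/3$ for every $s$ and every positive $q\le1/4$.

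### 6.2. (VRPMD–1) with Arbitrary Disruption Probabilities

To approach the factor 2, we use many levels of routes with nearly equal total cost. Each route tops up the customers of many routes on the level below.

**Theorem 5.** *For every $s$ and every $\varepsilon>0$, there is an instance with $Z_s\ge(2-\varepsilon)Z>0$. Its nodes lie on a line, its costs are proportional to distance, and its probabilities are symmetric.*

**Proof.** Choose integers $h\ge1$ and $N\ge2$, and put

$$U=4sN^2(3N^2)^h,\qquad m=N^2U,$$

$$w_k=m^k,\qquad \mu_k=U^{k-h},\qquad \sigma_k=\tfrac12(3m)^{k-h}.$$

The depot is at position 0. An arc costs half the distance between its ends, so a round trip to position $x$ costs $x$. Different nodes may have the same position.

*The network.* We define paths called *spines*. The last node of a spine of level $k$ is its *terminal*, and it lies at position $w_k/N$.

- A spine of level 0 is a path $(b,t)$, with $b$ at position 1.
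- A spine of level $k\ge1$ is a path $(g,b_1,t_1,\dots,b_m,t_m,t)$. Here $t_1,\dots,t_m$ are the terminals of $m$ separately constructed spines of level $k-1$. The other nodes are new, with $g$ at position $w_k/N$ and each $b_j$ at position $w_{k-1}$.

One spine of level $h$ and all spines below it form a tree $T$, with $m^{h-k}$ spines of level $k$. The edges of $T$ have success probability 1. The *entry edge* from the depot to the first node of a spine of level $k$ has success probability $\mu_k$. Every other edge has success probability $\mu_{-1}$.

A terminal of level $k<h$ has demand $\mu_k+\sigma_k$, and the terminal of level $h$ has demand $1/2$. The other demands are zero. Sufficiently small positive values would work equally well.

*An unrestricted plan.* Send one vehicle along each spine. At level $k$, it delivers $\mu_k-\sigma_k$ to its own terminal and, if $k\ge1$, it delivers $2\sigma_{k-1}$ to each of $t_1,\dots,t_m$. The total is below $\mu_k$, so the vehicle has enough capacity. All demands are met.

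A route costs at most the sum of the positions of its nodes, which is at most $(1+3/N)w_k$. Hence

$$Z\le(1+3/N)(h+1)m^h. \tag{6}$$

*Prices.* Take a feasible $s$-plan. Classify and price a delivery $z>0$ to a terminal of level $k$ as follows.

| Type | Size | Price |
|---|---|---|
| Large | $z>\mu_k$ | $2w_k$ |
| Medium | $\mu_{k-1}<z\le\mu_k$ | $w_k$ |
| Small | $z\le\mu_{k-1}$ | $2w_kz/\sigma_k$ |

A terminal of level $k<h$ receives a large delivery, two medium deliveries, or small deliveries totaling at least $\sigma_k$. Its prices therefore add up to at least $2w_k$. The top terminal receives a medium delivery or small deliveries totaling at least $\sigma_h$, so its prices add up to at least $w_h$. The total price is thus at least $(2h+1)m^h$.

We show that a vehicle of cost $C$ collects a total price of at most $(1+6/N)C$. All small deliveries, and all medium deliveries below level $h$, fall short of the demand and are therefore split. Also, $C\ge w_k/N$ if the vehicle serves a terminal of level $k$.

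*Small deliveries.* There are at most $s$ of these. One at level $k$ has price at most

$$\frac{2w_k\mu_{k-1}}{\sigma_k}=\frac{4w_k(3N^2)^{h-k}}{U}\le\frac{w_k}{sN^2}\le\frac{C}{sN}.$$

Together they contribute at most $C/N$.

*Large deliveries.* Let the first arc of the route have success probability $\mu_j$. The vehicle delivers at most $\mu_j$ in total, so large deliveries occur only at levels below $j$. If there is one, then $j\ge1$, and the first node of the route gives $C\ge w_j/N$.

Since $w_k/\mu_k$ increases with $k$, a large delivery $z$ has price at most $2zw_{j-1}/\mu_{j-1}$. The total is at most

$$2Uw_{j-1}=2w_j/N^2\le2C/N.$$

*Medium deliveries.* Let $k$ be the highest level at which there is one. Those at lower levels contribute at most $sw_k/m\le C/N$.

Let $v_1,\dots,v_a$ be the terminals of level $k$ that receive medium deliveries, in order. Until it first reaches $v_a$, the vehicle uses only arcs with success probability above $\mu_{k-1}$. These are edges of $T$ and entry edges of level at least $k$. Divide this part of the route into $a$ segments, ending at the first visits to $v_1,\dots,v_a$. We claim that each segment costs at least $(1-1/N)w_k$.

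First suppose that the segment ending at $v_i$ contains the depot. Consider its last departure from the depot, after which it stays in $T$.

- If it enters a spine of level above $k$, it travels from a position of at least $w_{k+1}/N$ to position $w_k/N$. This costs at least $(m-1)w_k/(2N)\ge w_k$.
- If it enters a spine of level $k$, it must traverse that entire spine to reach any terminal of level $k$. For $k\ge1$, each of the $2m$ edges from $b_1$ to $t$ costs at least $(1-1/N)w_{k-1}/2$, which suffices. For $k=0$, the entry edge and the spine together cost $1-1/(2N)$.

Otherwise, the segment is a walk in $T$ from $v_{i-1}$ to $v_i$.

- If these nodes lie on the same spine of level $k+1$, the walk passes a node at position $w_k$. It therefore costs at least $(1-1/N)w_k$.
- If they lie on different spines of level $k+1$, the walk passes a terminal of level $k+1$. It therefore costs at least $(m-1)w_k/(2N)\ge w_k$.

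This proves the claim, so $aw_k\le C/(1-1/N)\le(1+2/N)C$. All the contributions together are at most $(1+6/N)C$.

Summing over vehicles and using (6), we obtain

$$\frac{Z_s}{Z}\ge\frac{2h+1}{(h+1)(1+3/N)(1+6/N)}.$$

The right-hand side tends to 2 as $h$ and $N$ grow. □

For fixed $h$ and $N$, the instance has $O(s^h)$ nodes. In particular, taking $h=1$ shows that even a limit equal to a small constant fraction of the number of customers can raise the cost by a factor close to $3/2$.

### 6.3. Fleet Size

Without disruption, two split deliveries per vehicle never require a larger fleet, since the vehicles can be filled one after another. Under disruption, the second bound of Theorem 3 is attained.

**Theorem 6.** *For all $K\ge2$ and $s\ge1$, there is an instance with light demands and asymmetric probabilities that $K$ vehicles can serve, but in which every $s$-plan meeting the demands uses at least $K+\lfloor(K-1)/(s+1)\rfloor$ vehicles.*

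**Proof.** Put $m=K-1$, $\delta=1/(6K)$, $\tau_j=\delta^j/(2m)$, and $\eta=\tau_m/(2K)$. Group 0 consists of a node $v_0$ with demand $1/2$. For $1\le j\le m$, group $j$ consists of $v_j,u_j,u_j'$, with demands $1/3+\tau_j$, $1/3$, and $1/3$.

The arcs $(0,v_j)$, $(v_j,u_j)$, and $(u_j,u_j')$ have success probability 1. The arcs $(v_{j-1},v_j)$ have success probability $\delta$, and all other arcs have success probability $\eta$. Every $\pi_i$ equals 1, so the demands are light.

For each $j\ge1$, send a vehicle along $(0,v_j,u_j,u_j',0)$ to deliver $1/3$ at each node. One further vehicle follows $(0,v_0,\dots,v_m,0)$, carrying $1/2$ for $v_0$ and $1/(2m)$ for each other $v_j$. These $K$ vehicles meet all demands.

Now take an $s$-plan that meets the demands with $K+e$ vehicles. We may assume $K+e<2K$. Call a delivery *local* if $\phi_{ir}=1$, *stray* if it comes after an arc of probability $\eta$, and *forward* otherwise. Stray deliveries total less than $\tau_m$, and nonlocal deliveries total less than $1/3$. Hence every node receives a local delivery, and every forward delivery is split.

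A vehicle makes local deliveries only in the group that its first arc enters. Each of the $K$ groups is therefore entered in this way, so $e\ge0$ and at most $e$ groups are entered by two or more vehicles. Every other group $j\ge1$ receives at most 1 locally and needs a forward delivery. Thus there are at least $m-e$ forward deliveries.

A vehicle that serves some $u_j$ locally makes no forward delivery, and there are at least $m$ such vehicles. At most $e+1$ vehicles remain, so $m-e\le s(e+1)$. This gives $(s+1)(e+1)\ge K$, or $e\ge\lfloor(K-1)/(s+1)\rfloor$. □

### 6.4. (VRPMD–2)

**Theorem 7.** *For all integers $s,b\ge1$ and every $\varepsilon>0$, there is an instance of (VRPMD–2) with asymmetric probabilities in which every feasible $s$-plan loses at least the fraction*

$$\frac{b}{(s+2b)(2b+2)-1}-\varepsilon$$

*of the optimal fulfillment.*

**Proof.** Put $m=s+2b-1$ and $K=m+1$, and use the capacity $Q=m+2b+1$. For $1\le j\le m$, create nodes $a_j,v_j,u_j$ with demands $b,2,b$. Add a node $u_0$ with demand $2b+1$. The total demand is

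$$\Delta=m(2b+1)+Q=(s+2b)(2b+2)-1.$$

The arcs $(0,a_j)$ have success probability $(2b+1)/Q$. The arcs of the paths $(a_j,v_j,u_j)$ and $(0,v_1,\dots,v_m,u_0)$ have success probability 1. All other arcs have a small success probability $\eta$.

A vehicle on $(0,a_j,v_j,u_j,0)$ can deliver $b,1,b$ to its three nodes. A vehicle on $(0,v_1,\dots,v_m,u_0,0)$ can supply all that remains. Hence the optimum is $\Delta$.

In a feasible $s$-plan, ignore each route from its first arc of probability $\eta$ onward. This discards deliveries totaling at most $KQ\eta$. We show that the rest total at most $\Delta-b$, which proves the theorem for small $\eta$.

Suppose that they total more. Then every $a_j$ and every $u_j$, including $u_0$, is served. A truncated route contains at most one node $a_j$ and at most one node $u_j$. Thus the $m+1$ truncated routes end at $u_0,\dots,u_m$, one at each, and we can number $m$ vehicles so that vehicle $j$ starts at $a_j$.

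Each numbered vehicle delivers at most $2b+1$. The remaining vehicle, which we call *central*, must start with $(0,v_1)$. Otherwise, the total would be at most $(m+1)(2b+1)=\Delta-m\le\Delta-b$.

If vehicle $j$ ended at $u_0$, it would be the only supplier of $a_j$ and $u_0$, leaving a shortfall of at least $b$. So the central vehicle ends at $u_0$. Vehicle $j$ then ends at some $u_k$ with $k\ge j$, which forces $k=j$ for all $j$.

Only vehicle $j$ and the central vehicle can now serve $v_j$, so at least $m-s=2b-1$ of the nodes $v_j$ are not shared. One of two cases follows.

*Case 1: the central vehicle fails to serve at least $b$ of the nodes $v_j$.* Each corresponding triple $a_j,v_j,u_j$ has demand $2b+2$ but receives at most $2b+1$.

*Case 2: at least $b$ numbered vehicles fail to serve their own $v_j$.* Each of them delivers at most $2b$, so the fleet delivers at most $m(2b+1)+Q-b$.

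In both cases the total is at most $\Delta-b$, a contradiction. □

Taking $s=2$ refutes the conjecture for (VRPMD–2). Taking $b=\lceil\sqrt s\,\rceil$ gives a loss of $(1-o(1))/(2s)$, which is asymptotically within a factor of two of Corollary 2.

## 7. Conclusions and Future Research Directions

No constant bounds the number of split deliveries on an optimal VRPMD route. A large limit $s$ has little effect on fleet size or fulfillment, but its effect on cost depends on the disruption probabilities. With symmetric metric costs and an unlimited fleet, the worst-case cost factor tends to 1 without disruption and to $4/3$ when the probabilities are bounded by any $q\in(0,1/4]$. It equals 2 for every $s\ge1$ when they are unrestricted. By Corollary 1, the last two outcomes require a detour that is safer than a direct trip.

Several questions remain open. The instances for the factor 2 have disruption probabilities close to 1, and we do not know the limiting cost factor under a bound $q$ between $1/4$ and 1. The exact fleet bound for demands that are not light is also unknown, as is the leading constant in the loss of fulfillment. Finally, an analysis of random networks could explain why so few split deliveries appeared in the experiments of [1].
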